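# On the underfitting and overfitting sets of autoregressions with arbitrary continuous noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a rank criterion for selecting the lags of an autoregression of order at most $m$ whose polynomial has no zero in the open unit disc. Its misfitting sets are evaluated by counting permutations. Let $c_n\ge3$ be any sequence with $c_n=o(n)$. For i.i.d. innovations with any atomless law, the overfitting probability is at most $e^{-c_n}$ and the underfitting probability is at most $\exp\{-n\Delta(\theta)+o(n)\}$. The $o(n)$ term is uniform in the law, the initial values and the parameter $\theta$. For stationary models, $\Delta(\theta)$ is the best exponent available to a consistent criterion when the noise is known to be Gaussian. For stationary models whose noise has a density and a logarithmic moment, we also determine the best exponent at each law. The same criterion attains it when $c_n\to\infty$, and it exceeds $\Delta(\theta)$ unless the noise is Gaussian. The main tool is an entropy power inequality for limits of rank processes.

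## 1 Introduction and notations

Let $X_{1-m},\dots,X_n$ be real observations of an autoregression

$$\phi_\theta(L)X_t=\varepsilon_t,\quad 1\le t\le n,\qquad \phi_\theta(z)=1-\sum_{j=1}^m\theta_jz^j, \tag{1}$$

where $L$ is the lag operator. The parameter lies in the compact set $\Theta$ of those $a\in\mathbb R^m$ for which $\phi_a$ has no zero in the open unit disc. Unit roots are thus allowed. We write $\Theta^\circ$ for the stationary region, where $\phi_a$ has no zero in the closed disc.

The candidate submodels are either all subsets of $M=\{1,\dots,m\}$, or the initial segments $\emptyset,\{1\},\dots,M$. For a submodel $P$, let $\Theta_P$ be the set of points of $\Theta$ supported by $P$. The true model $P_0$ is the smallest submodel with $\theta\in\Theta_{P_0}$. An estimator $\widehat P_n$ has the underfitting and overfitting sets

$$M_n^-=\{\widehat P_n\not\supseteq P_0\},\qquad M_n^+=\{\widehat P_n\supsetneq P_0\}.$$

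Guyon and Yao [12] evaluated these sets for penalized pseudo-likelihoods. For autoregressions they proved $\mathbb P(M_n^-)\le\mu e^{-\mu'n}$ when $\varepsilon_t^2$ has an exponential moment, with constants depending on the noise law. Under infinite variance they obtained weak consistency without a rate. This leaves open how small the two probabilities can be made when nothing is known about the noise.

For a power series $\psi$, put $\|\psi\|^2=\sum_j\psi_j^2$. For $\theta\ne0$ define

$$\Theta^-=\bigcup_{P\not\supseteq P_0}\Theta_P,\qquad \Delta(\theta)=\inf_{a\in\Theta^-}\log\|\phi_\theta/\phi_a\|. \tag{2}$$

When $\theta\in\Theta^\circ$, this is the Kullback–Leibler rate that separates the wrong Gaussian models from the true one. For $m=1$ it equals $\frac12\log(1+\theta^2)$.

Our main result (Theorem 1) is a deterministic evaluation of both sets for a rank criterion with threshold $c_n$, where $3\le c_n=o(n)$. It implies that, for i.i.d. innovations with an atomless law,

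$$\mathbb P(M_n^+)\le e^{-c_n},\qquad \mathbb P(M_n^-)\le e^{-n(\Delta(\theta)-\gamma_n)}. \tag{3}$$

One sequence $\gamma_n\to0$ serves for all such laws, all initial values and all nonzero $\theta\in\Theta$. The law needs no moment and no density, and it may change with $n$.

In the stationary region the constant $\Delta(\theta)$ cannot be improved by a consistent criterion, even for noise known to be Gaussian. Hence the worst-case exponent over all atomless laws equals the Gaussian one. For stationary models whose noise has a density and a logarithmic moment, Theorem 8 gives the optimal exponent at each law. It shows that the same criterion attains this exponent if $c_n\to\infty$, and that only Gaussian laws give the value $\Delta(\theta)$. In contrast, Yule–Walker AIC and BIC underfit with at least polynomial probability under non-Gaussian symmetric stable noise (Proposition 9).

Order selection criteria go back to Akaike [1]. Their misfitting probabilities for autoregressions were studied in [21], [2] and [12], and their consistency under infinite variance in [3] and [14]. Optimal underestimation exponents are known for finite Markov chains [17], [9], for finite hidden Markov models [11], and for some i.i.d. models [6]. The idea of selecting the smallest model accepted by a test is used in [17]. The closest work is that of Boucheron and Gassiat [4]. They treat Gaussian autoregressions, obtain positive exponents for likelihood ratio tests, and prove optimality in some situations.

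For local alternatives, the extremal role of the Gaussian law is the Chernoff–Savage theorem [7], extended to time series by Hallin [13]. Rank-based order identification is developed in [10]. Donoho [8] used the entropy power inequality to identify linear filters. That inequality does not suffice for (3), because the empirical law of the residuals need not converge under any rescaling. Theorem 2 supplies what is needed.

Section 2 defines the criterion and proves the main theorems. Section 3 derives (3) and treats ARMA orders. Section 4 deals with optimality. Two proofs are placed in appendices.

## 2 Evaluation of the misfitting sets $M_n^-$ and $M_n^+$

Let $n\ge2$. For $x\in\mathbb R^n$ with distinct coordinates, let $r(x)$ be its vector of ranks. For $2\le k\le n$ and $w\in\{1,\dots,k\}^k$, put

$$N_w=\#\{t\in\mathbb Z/n\mathbb Z:\ \lceil k\,r_{t+i}(x)/n\rceil=w_i,\ 1\le i\le k\}.$$

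Let $\nu_w$ be the mean of $N_w$ over all $n!$ rank vectors, and set

$$D(x)=\max_{k,w}\frac{(N_w-\nu_w)^2}{nk^4},$$

with $D(x)=\infty$ if $x$ has ties.

**The criterion.** Fix $c_n\ge3$ with $c_n/n\to0$. A point $a\in\Theta$ is *accepted* if its residual vector $\eta=(\phi_a(L)X_t)_{1\le t\le n}$ satisfies $D(\eta)\le c_n$. Let $\widehat P_n$ be a submodel $P$ of least cardinality such that $\Theta_P$ contains an accepted point, with ties broken in a fixed order. If no point is accepted, put $\widehat P_n=M$.

The *cyclic process* of $x\in\mathbb R^n$ is the stationary process $(x_{\tau+t})_{t\in\mathbb Z}$, with $\tau$ uniform on $\mathbb Z/n\mathbb Z$. The *rank process* of $x$ is the cyclic process of $r(x)/n$. A sequence of vectors $\eta^n\in\mathbb R^n$ is *white* if its rank processes converge in law to an i.i.d. uniform process. Here and below $n$ may run through any infinite set.

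For fixed $k$ we have $\nu_w/n\to k^{-k}$. Therefore any sequence with $D(\eta^n)\le c_n$ is white.

We write $K(\cdot\,|\,\cdot)$ for relative entropy, $I(\cdot\,;\cdot)$ for mutual information, and $\xi_{<t}$ for $(\xi_s)_{s<t}$.

### 2.1 Main results

**Theorem 1 (Evaluation of the misfitting sets).** *There are sets of permutations $\mathcal R_n^+$ and $\mathcal R_n^-(\theta)$, and numbers $\gamma_n\to0$ depending only on $m$ and $(c_n)$, with the following properties. For every $\theta\in\Theta$ and every real sample satisfying (1) with distinct $\varepsilon_1,\dots,\varepsilon_n$:*

*(i) overfitting implies $r(\varepsilon)\in\mathcal R_n^+$, and $|\mathcal R_n^+|\le n!\,e^{-c_n}$;*

*(ii) for $\theta\ne0$, underfitting implies $r(\varepsilon)\in\mathcal R_n^-(\theta)$, and $|\mathcal R_n^-(\theta)|\le n!\,e^{-n(\Delta(\theta)-\gamma_n)}$.*

**Theorem 2 (Entropy power inequality for rank processes).** *Let $A_n,B_n$ be real polynomials of degree at most $m$ with constant term $1$. Assume that they converge to polynomials $A,B$ without zeros in the open unit disc. Let $\varepsilon^n,\eta^n\in\mathbb R^n$ each have distinct coordinates and satisfy*

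$$A_n(L)\varepsilon^n_t=B_n(L)\eta^n_t,\qquad m<t\le n. \tag{4}$$

*If $(\eta^n)$ is white and the rank process of $\varepsilon^n$ converges in law to $V$, then*

$$I(V_0;V_{<0})\ge\log\|B/A\|.$$

**Comments.**

(i) As in [12], the evaluations use no stochastic assumption. Here they involve the innovations only through their ranks.

(ii) The exponent is positive. With $\psi=\phi_\theta/\phi_a$ we have $\|\phi_\theta-\phi_a\|\le2^m\|\psi-1\|$. Hence
$$\Delta(\theta)\ge\tfrac12\log\Big(1+4^{-m}\min_{\theta_j\ne0}\theta_j^2\Big).$$
Taking $a=0$ shows that $\Delta$ is bounded.

(iii) Arbitrary atoms cannot be allowed in (3). Suppose that the noise has mass $p$ at $0$ and that the initial values vanish. The sample is then identically zero with probability $p^n$ under every parameter, and $p$ may be close to $1$.

(iv) The sequence $\gamma_n$ comes from a compactness argument, and we give no rate for it. The statistic $D$ was chosen for ease of proof and is not tuned for small samples.

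### 2.2 Proofs

Call a subset of $\mathbb R^k$ *monotone* if, after reversing some axes, its indicator is nondecreasing in every coordinate. Cut $(0,1]^k$ into $N^k$ equal half-open cubes. Each diagonal line of cubes, in the direction of monotonicity, contains at most one cube that meets both the set and its complement. Such cubes therefore have total volume at most $k/N$. This gives the following fact.

**(M)** *If $\xi^n\to\xi$ a.s. in $(0,1]^k$, $\xi$ has a density, and the sets $S_n$ are monotone, then $\mathbb P\{1_{S_n}(\xi^n)\ne1_{S_n}(\xi)\}\to0$.*

For a law $F$ on $\mathbb R$ and a stationary process $\xi$, put

$$h(\xi|F)=\mathbb E\,K\big(\mathrm{Law}(\xi_0\mid\xi_{<0})\,|\,F\big)=I(\xi_0;\xi_{<0})+K(\mathrm{Law}(\xi_0)\,|\,F).$$

**Lemma 3.** *Suppose that $F^{\otimes n}(C_n)\ge e^{-n\alpha+o(n)}$ along an infinite set of $n$. Then, along a subsequence, there are points of $C_n$ whose cyclic processes converge in law to a process $\xi$ with $h(\xi|F)\le\alpha$.*

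*Proof.* We use the Donsker–Varadhan theorem [19, Chapter 6]. Under $F^{\otimes n}$, the law of the cyclic process satisfies a large deviation principle in the weak topology, with rate $h(\cdot|F)$, and this rate has compact level sets.

Let $\mathcal C_N$ be the closure of the set of laws arising from $C_n$, $n\ge N$. By the upper bound, the decreasing compact sets $\mathcal C_N\cap\{h\le\alpha\}$ are nonempty. Take a point of their intersection. ∎

The next lemma is proved in Appendix A.

**Lemma 4.** *Let $p_n$ be quantile functions of laws whose largest atoms have mass tending to $0$. Let $\psi^n\to\psi$ in $\mathbb R^{d+1}$, with $\psi_0^n=1$. Let $U_0,\dots,U_d$ be i.i.d. uniform, let $H_n$ be the distribution function of $\sum_j\psi_j^np_n(U_j)$, and put*

$$R_n(u)=H_n\Big(\sum_{j=0}^d\psi^n_jp_n(u_j)\Big).$$

*Along a subsequence there is a function $R$ such that, for almost every $u$, $R_n(u^n)\to R(u)$ whenever $u^n\to u$. Moreover, $I(R(U);U_1,\dots,U_d)\ge\log\|\psi\|$.*

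The third lemma is a form of a familiar principle of ergodic theory: an extension with zero relative entropy does not help prediction.

**Lemma 5.** *Let $(\xi_t,s_t)$ be stationary, with $\xi_t$ real and $s_t=(\ell_t,v_t)$, where $\ell_t$ takes countably many values and $v_t\in\mathbb R^k$. Suppose that*

$$\ell_t=\Psi(\ell_{t-1},\xi_t),\qquad v_t=\Gamma v_{t-1}+b(\ell_{t-1},\xi_t),$$

*with $\Psi,b$ measurable and $\Gamma$ of spectral radius at most $1$. Then, for every $d$, $s_0$ and $(\xi_1,\dots,\xi_d)$ are conditionally independent given $\xi_{\le0}$.*

*Proof.* Fix $\delta>0$. Choose a finite set of labels and a bounded box whose product contains $s_0$ with probability at least $1-\delta$. On this event, let $\chi_N$ record $\ell_0$ and the value of $v_0$ to precision $N^{-k}$. Off this event, let $\chi_N$ be one extra symbol. The entropy of $\chi_N$ is $O(\log N)$. By the chain rule, some $t\in[0,N)$ satisfies

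$$I(\chi_N;\xi_{t+1},\dots,\xi_{t+d}\mid\xi_{\le t})=O(N^{-1}\log N). \tag{5}$$

We have $\|\Gamma^t\|=O(N^{k-1})$. Running the recursion from the recorded state therefore gives a function $\hat s_t$ of $(\chi_N,\xi_{\le t})$ which, on the same event, has the correct label and an error $O(1/N)$ in $v_t$.

Let $f_1$ be bounded and Lipschitz, and let $f_2,f_3$ be bounded and measurable. Write $Y_t=f_3(\xi_{t+1},\dots,\xi_{t+d})$. The number

$$\mathbb E\big[f_1(s_t)f_2(\xi_{\le t})\{Y_t-\mathbb E(Y_t\mid\xi_{\le t})\}\big]$$

does not depend on $t$. Replacing $s_t$ by $\hat s_t$ changes it by $O(\delta+1/N)$. After this replacement it tends to $0$, by (5) and Pinsker's inequality. Since $\delta$ is arbitrary, the number is zero. ∎

**Proof of Theorem 2.** We may assume that $A\ne B$ and that $I_V:=I(V_0;V_{<0})$ is finite. The relative entropy of $(V_1,\dots,V_k)$ with respect to Lebesgue measure is at most $kI_V$. So all finite-dimensional laws of $V$ have densities.

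Let $(V^n,U^n)$ be the rank processes of $(\varepsilon^n,\eta^n)$, built with the same $\tau$. After passing to a subsequence and using Skorokhod's representation, $(V^n,U^n)\to(V,U)$ a.s. The limit is stationary, and $U$ is i.i.d. uniform.

Let $q_n,p_n$ be the empirical quantile functions of $\varepsilon^n,\eta^n$, and let $G_n$ be the empirical law of $\eta^n$. From now on write

$$\varepsilon^n_t=q_n(V^n_t),\qquad \eta^n_t=p_n(U^n_t),\qquad t\in\mathbb Z.$$

Relation (4) fails at a given $t$ with probability at most $m/n$. We thin the subsequence so that $\sum1/n<\infty$. Then, almost surely, (4) holds at each $t$ for all large $n$.

Put $\psi^n=B_n/A_n$ and $\psi=B/A$. Solving (4) from time $s\le t$ gives

$$\varepsilon^n_t=\sum_{j=0}^{t-s}\psi_j^n\eta^n_{t-j}+\big(\text{a linear form in }\varepsilon^n_u,\eta^n_u,\ s-m\le u<s\big), \tag{6}$$

with deterministic coefficients that are bounded in $n$.

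Fix $d\ge1$ and put $W^n=\sum_{j=0}^d\psi_j^n\eta^n_{-j}$. By Lemma 4, along a subsequence, $H_n(W^n)$ converges a.s. to a function $\rho$ of $(U_{-d},\dots,U_0)$, and

$$I(\rho;U_{-d},\dots,U_{-1})\ge\tfrac12\log\sum_{j\le d}\psi_j^2. \tag{7}$$

It suffices to show that $I_V$ is at least the left side of (7).

*Step 1. A scale and its clusters.* The decomposition used here is of concentration-compactness type [15]. Fix $\kappa\in(0,1)$. Let $\lambda_n$ be the least length of a closed interval with $G_n$-mass at least $\kappa$. It is positive for large $n$.

By Helly's theorem we may assume that, for each rational $u_0\in(0,1)$, the functions $(q_n(u)-q_n(u_0))/\lambda_n$ converge pointwise in $[-\infty,\infty]$. The set on which such a limit is finite is an interval, called a *cluster*. Two clusters are equal or disjoint. A point is *clustered* if it belongs to a cluster, and *free* otherwise.

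Choose a rational $u_0$ in each cluster $\ell$ and put $z_n(\ell)=q_n(u_0)$. Centres of different clusters are at distances that are of larger order than $\lambda_n$. Make the same construction for $p_n$, with centres $z_n'(\ell')$. Almost surely, when $V_t$, respectively $U_t$, is clustered,

$$\varepsilon^n_t=z_n(\ell_t)+\lambda_n(e_t+o(1)),\qquad \eta^n_t=z'_n(\ell'_t)+\lambda_n(e'_t+o(1)). \tag{8}$$

Here $(\ell_t,e_t)$ is a function of $V_t$, and $(\ell_t',e_t')$ is a function of $U_t$.

For any $C$ and any real sequence $(z_n)$, the sets $\{u:|q_n(u)-z_n|\le C\lambda_n\}$ are intervals. The interior of any subsequential limit of these intervals lies in one cluster. Consequently

$$\sup_z\mathrm{Leb}\{u\text{ free}:|q_n(u)-z|\le C\lambda_n\}\to0. \tag{9}$$

The same holds for $p_n$. By the same argument and the choice of $\lambda_n$, $U_0$ is clustered with probability at least $\kappa$.

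*Step 2. A free variable satisfies no linear relation.* Call a sequence of random variables $Y^n$ *anchored* on an event if there are countably many deterministic sequences $(z_n)$ such that, at almost every point of the event, $Y^n-z_n=O(\lambda_n)$ for one of them. Finite linear combinations with bounded deterministic coefficients preserve this property. By (8), $\varepsilon_t^n$ is anchored on $\{V_t\text{ clustered}\}$, and likewise for $\eta^n_t$. We claim a converse.

**(A)** *Let $t_1,\dots,t_k$ be distinct. Let $\beta^n_i$ be bounded deterministic coefficients with $\beta_1^n\not\to0$. If $\sum_i\beta_i^n\varepsilon^n_{t_i}$ is anchored on an event, then $V_{t_1}$ is a.s. clustered on that event. The same holds for $\eta^n$ and $U$.*

To prove this, restrict to a subsequence on which $|\beta^n_1|$ is bounded away from $0$. Fix $(z_n)$ and $C$, and let

$$S_n=\Big\{v:\ \Big|\sum_i\beta_i^nq_n(v_i)-z_n\Big|\le C\lambda_n\Big\}.$$

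By (9) and Fubini's theorem, $S_n\cap\{v_1\text{ free}\}$ has Lebesgue measure tending to $0$. The vector $(V_{t_i})$ has a density, and $S_n$ is a difference of two monotone sets. So (M) gives

$$\mathbb P\{V_{t_1}\text{ free},\ (V^n_{t_i})\in S_n\}\to0.$$

Hence, almost surely, it does not happen that $V_{t_1}$ is free and $(V^n_{t_i})\in S_n$ for all large $n$. A countable union over $(z_n)$ and $C$ proves (A).

*Step 3. Almost no point is free.* Let $N=m^2+m$, and let $\Omega_0$ be the event that $U_{-N},\dots,U_{-1}$ are clustered.

By (6), each $\varepsilon^n_t$ with $-N\le t<0$ is a linear form in the first $m$ of these variables, plus a linear form in $\eta^n_{-N},\dots,\eta^n_{-1}$. Any $m+1$ linear forms on $\mathbb R^m$ are dependent. Hence any $m+1$ of these $\varepsilon_t^n$ have a combination, with $\max_i|\beta_i^n|=1$, that is anchored on $\Omega_0$. By (A), at most $m$ of $V_{-N},\dots,V_{-1}$ are free on $\Omega_0$.

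The remaining positions number at least $m^2$ and form at most $m+1$ runs. One run therefore has length at least $m$. Split $\Omega_0$ according to its location. By (6) and (A), all later positions up to $-1$ are clustered too. Thus $V_{-m},\dots,V_{-1}$ are a.s. clustered on $\Omega_0$.

Since $A\ne B$, there is $j\ge1$ with $\psi_j\ne0$. Let $\Omega_1$ be the part of $\Omega_0$ on which $U_1,\dots,U_j$ are clustered. By (6) with $s=0$, the sequences

$$\varepsilon^n_0-\eta^n_0\qquad\text{and}\qquad\varepsilon^n_j-\psi^n_j\eta_0^n$$

are anchored on $\Omega_1$. So is $\varepsilon_j^n-\psi_j^n\varepsilon_0^n$, and (A) shows that $V_0$ is clustered on $\Omega_1$. Then $\eta_0^n$ is anchored there, so $U_0$ is clustered there.

The event $\Omega_1$ has positive probability and is independent of $U_0$. Hence $U_0$ is a.s. clustered, and $\mathbb P(\Omega_0)=1$. By stationarity, all $U_t$ and all $V_t$ are a.s. clustered.

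*Step 4. The limiting recursion.* Inserting (8) in (4) gives

$$A(L)e_t-B(L)e'_t=\lim_n\lambda_n^{-1}\{B_n(L)z_n'(\ell_t')-A_n(L)z_n(\ell_t)\}. \tag{10}$$

The right side is finite and depends only on the labels at times $t-m,\dots,t$. The constant terms of $A_n$ and $B_n$ are $1$, and distinct centres separate at scale $\lambda_n$. So, given the other labels, at most one value of $\ell_t$ makes the limit finite. The same is true of $\ell'_t$.

Put $s_t=(\ell_u,\ell'_u,e_u,e'_u)_{t-m<u\le t}$. By (10), this process satisfies the assumptions of Lemma 5 with $\xi=V$, and also with $\xi=U$. The nonzero eigenvalues of $\Gamma$ are the reciprocals of the zeros of $B$ in the first case, and of $A$ in the second.

Write $s=s_{-d-1}$ and $Y=(\ell'_t,e'_t)_{-d\le t<0}$. Lemma 5 with $\xi=U$ shows that $(U_{-d},\dots,U_0)$ is independent of $s$, because $U$ is i.i.d. With $\xi=V$, it shows that $V_0$ and $s$ are conditionally independent given $V_{<0}$. Since $Y$ is a function of $(s,V_{<0})$,

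$$I_V=I(V_0;V_{<0},s)\ge I(V_0;Y,s)\ge I(V_0;Y\mid s). \tag{11}$$

*Step 5. Conclusion.* By (6) and (8), $W^n=\widehat W^n+o(\lambda_n)$ a.s., where $\widehat W^n$ is a function of $(V_0,s)$. An interval shorter than $\lambda_n$ has $G_n$-mass less than $\kappa$. Since $\psi_0^n=1$, it also has $H_n$-mass at most $\kappa$. Therefore $\rho'=\limsup H_n(\widehat W^n)$ is a function of $(V_0,s)$ with $|\rho'-\rho|\le\kappa$.

In the same way, there is a function $U'$ of $Y$ whose coordinates are within $\kappa$ of $U_{-d},\dots,U_{-1}$. By (11),

$$I_V\ge I(\rho';U'\mid s).$$

Given $s$, the vector $(\rho,U_{-d},\dots,U_{-1})$ keeps its unconditional law, which does not depend on $\kappa$. The conditional law of $(\rho',U')$ is within Prokhorov distance $\kappa$ of this law, for the maximum norm. Mutual information is weakly lower semicontinuous. Letting $\kappa\to0$, we see that $I_V$ is at least the left side of (7). Finally let $d\to\infty$. ∎

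**Proof of Theorem 1.**

*Evaluation of $M_n^+$.* If $\theta$ is accepted, then $|\widehat P_n|\le|P_0|$. We may therefore take $\mathcal R_n^+=\{r:D(r)>c_n\}$.

We use the martingale argument of Maurey [16]. A transposition changes $N_w$ by at most $2k$. When a uniform permutation is revealed one coordinate at a time, each increment of the Doob martingale of $N_w$ thus has conditional range at most $2k$. By the Azuma–Hoeffding inequality,

$$\mathbb P(|N_w-\nu_w|\ge x)\le2e^{-x^2/(2nk^2)}.$$

Hence, for $c_n\ge3$,

$$|\mathcal R_n^+|/n!\le\sum_{k\ge2}2k^ke^{-c_nk^2/2}\le e^{-c_n}.$$

*Evaluation of $M_n^-$.* Let $\mathcal R_n^-(\theta)$ be the set of rank vectors of $\phi_\theta(L)X$, over all real samples $X$ for which this vector has no ties and some point of $\Theta^-$ is accepted. The inclusion in (ii) is then clear.

Suppose that the bound on its size fails. Then there are $\delta>0$ and, along a subsequence, points $\theta_n\to\theta$ with a common true model $P_0$, such that

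$$\Delta(\theta_n)\to\Delta^*,\qquad|\mathcal R_n^-(\theta_n)|\ge n!\,e^{-n(\Delta^*-\delta)}.$$

Apply Lemma 3 to the uniform law on $(0,1)$ and the sets $\{x:r(x)\in\mathcal R_n^-(\theta_n)\}$. The limit $\xi$ has a continuous marginal distribution function $F_\xi$. So the corresponding rank processes converge to $V_t=F_\xi(\xi_t)$, and

$$I(V_0;V_{<0})\le I(\xi_0;\xi_{<0})\le\Delta^*-\delta.$$

These rank vectors come from samples with accepted points $a_n$. We may assume that $a_n\to a$ within one $\Theta_P$, where $P\not\supseteq P_0$. The residuals at $a_n$ are white, and (4) holds with $A_n=\phi_{a_n}$ and $B_n=\phi_{\theta_n}$. Theorem 2 gives

$$\log\|\phi_\theta/\phi_a\|\le\Delta^*-\delta. \tag{12}$$

For $0<s<1$, the polynomial $\phi_a(sz)$ corresponds to a point of $\Theta_P\cap\Theta^\circ$. Hence

$$\Delta^*\le\lim_n\log\|\phi_{\theta_n}(z)/\phi_a(sz)\|=\log\|\phi_\theta(z)/\phi_a(sz)\|.$$

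On the unit circle $|\phi_a(z)|\le2^m|\phi_a(sz)|$. By Parseval's identity and dominated convergence, the right side tends to $\log\|\phi_\theta/\phi_a\|$ as $s\uparrow1$. This contradicts (12). ∎

The last argument also shows that the infimum in (2) may be restricted to $\Theta^-\cap\Theta^\circ$.

## 3 Applications

### 3.1 Misfitting probabilities and consistency

The ranks of exchangeable variables without ties are uniformly distributed. Theorem 1 and the Borel–Cantelli lemma give the following.

**Corollary 6.** *Let $\theta\in\Theta$, and let the innovations be exchangeable and a.s. distinct. This includes i.i.d. innovations with any atomless law. The initial values are arbitrary and may depend on the innovations. Then (3) holds, with $M_n^-$ empty if $\theta=0$. The criterion is weakly consistent if $c_n\to\infty$, and strongly consistent if $\sum_ne^{-c_n}<\infty$.*

### 3.2 ARMA models with no bound on the orders

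Call a real polynomial *admissible* if it has constant term $1$ and no zero in the open unit disc. Let $\phi,\vartheta$ be coprime admissible polynomials of degrees $p_0,q_0$, with $p_0+q_0\ge1$. Suppose that $\phi(L)X_t=\vartheta(L)\varepsilon_t$ for $p_0\vee q_0<t\le n$.

Accept a pair $(p,q)$ if there are admissible $\phi',\vartheta'$ of degrees at most $p,q$, and a vector $\eta$ with $D(\eta)\le c_n$, such that

$$\phi'(L)X_t=\vartheta'(L)\eta_t,\qquad p\vee q<t\le n.$$

Let $(\hat p,\hat q)$ be an accepted pair with least sum. Let $\mathcal W$ be the set of pairs $(p,q)\ne(p_0,q_0)$ with $p+q\le p_0+q_0$. Put

$$\Delta(\phi,\vartheta)=\inf\log\|\phi\vartheta'/(\phi'\vartheta)\|,$$

where the infimum is over admissible $\phi',\vartheta'$ whose degrees are bounded by a pair in $\mathcal W$.

**Proposition 7.** *We have $\Delta(\phi,\vartheta)>0$. For exchangeable, a.s. distinct innovations,*

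$$\mathbb P(\hat p+\hat q>p_0+q_0)\le e^{-c_n},\qquad\mathbb P\{(\hat p,\hat q)\in\mathcal W\}\le e^{-n\Delta(\phi,\vartheta)+o(n)}.$$

*For fixed $(\phi,\vartheta)$, the $o(n)$ term is uniform in the innovation law and the initial values.*

*Proof.* The infimum is attained, by compactness and lower semicontinuity. If it were zero, then $\phi\vartheta'=\phi'\vartheta$. Coprimality would give $\phi\mid\phi'$ and $\vartheta\mid\vartheta'$, which is impossible in $\mathcal W$.

The first bound holds because $(p_0,q_0)$ is accepted when $D(\varepsilon)\le c_n$.

For the second, consider the rank vectors of $\varepsilon$ that are compatible with the acceptance of a pair in $\mathcal W$. Suppose that there are at least $n!e^{-n\alpha}$ of them for infinitely many $n$. As in the proof of Theorem 1, we obtain samples with $I(V_0;V_{<0})\le\alpha$ and with convergent accepted polynomials $\phi_n',\vartheta_n'$. Relation (4) holds with $A_n=\phi'_n\vartheta$, $B_n=\phi\vartheta'_n$ and $m=2(p_0+q_0)$. Theorem 2 gives $\alpha\ge\Delta(\phi,\vartheta)$. ∎

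## 4 Optimality of the underfitting probability

### 4.1 The best exponent at each noise law

Let $\mathcal F$ be the set of laws $F$ having a density $f$ and satisfying $\int\log^+|x|\,dF<\infty$. For $a\in\Theta^\circ$ and $G\in\mathcal F$ with density $g$, let $\mathbb P_{a,G}$ be the law of the stationary autoregression with i.i.d. noise $G$. Fix $\theta\in\Theta^\circ\setminus\{0\}$ and $F\in\mathcal F$. Define

$$J(a,G)=\mathbb E_{a,G}\log\frac{g(\phi_a(L)X_0)}{f(\phi_\theta(L)X_0)}\in[0,\infty],\qquad E(\theta,F)=\inf_{a\in\Theta^-\cap\Theta^\circ,\ G\in\mathcal F}J(a,G).$$

**Theorem 8.** *Let $\theta\in\Theta^\circ\setminus\{0\}$ and $F\in\mathcal F$.*

*(i) Every selection rule that is weakly consistent on $\Theta^\circ\times\mathcal F$ satisfies*
$$\liminf_n n^{-1}\log\mathbb P_{\theta,F}(M_n^-)\ge-E(\theta,F).$$
*If $F$ is Gaussian, consistency under Gaussian noise alone implies this bound.*

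*(ii) If $c_n\to\infty$, the criterion of Section 2 satisfies*
$$\lim_n n^{-1}\log\mathbb P_{\theta,F}(M_n^-)=-E(\theta,F).$$

*(iii) $E(\theta,F)\ge\Delta(\theta)$, with equality if and only if $F$ is Gaussian.*

The proof is in Appendix B. Together with Corollary 6, it shows that, when $c_n\to\infty$,

$$\lim_n n^{-1}\log\sup_{F\in\mathcal F}\mathbb P_{\theta,F}(M_n^-)=-\Delta(\theta),$$

and that no consistent rule has a better worst-case exponent.

### 4.2 Models with heavy tails

The usual criteria have exponent zero under heavy tails. Let $\hat\sigma_P^2$ be the Yule–Walker residual variance in the submodel $P$, computed from $X_1,\dots,X_n$.

**Proposition 9.** *Let $\theta\in\Theta^\circ\setminus\{0\}$. Suppose that $F$ has a moment of some positive order and a density $f(x)\ge c(1+|x|)^{-\beta}$, with $c,\beta>0$. For any penalty $c_n\ge1$, the minimizer of $n\log\hat\sigma_P^2+c_n|P|$ satisfies $\mathbb P_{\theta,F}(M_n^-)\ge n^{-C}$ for some $C$ and all large $n$.*

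*Proof.* For a suitable $b>0$, with probability at least $1/2$, we have $|X_t|\le n^b$ for all $1-m\le t<n-m$. Given such a past, the event

$$X_{n-m}\in[n^{b+2},2n^{b+2}],\qquad X_{n-m+1},\dots,X_n\in[0,1]$$

involves $m+1$ innovations of size $O(n^{b+2})$. Its conditional probability is therefore at least a fixed negative power of $n$.

On this event the first $m$ sample autocorrelations are $O(n^{-2})$. Hence $n\log(\hat\sigma_\emptyset^2/\hat\sigma_P^2)\to0$ for every $P$, and the empty model is selected. ∎

## A Proof of Lemma 4

Step 2 follows Rioul's transport proof of the entropy power inequality [20]. In our setting the transport maps need have no limit, and Step 3 replaces their derivatives. An asymptotic entropy power inequality for discrete laws was proved by Tao [22] with different methods.

*Step 1. The limit.* Let $\Phi$ be the standard normal distribution function. Use the coordinates $u_j=\Phi(z_j)$, put $T_n=p_n\circ\Phi$, and let $Z$ be a standard Gaussian vector.

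Choose a subsequence and signs $\sigma_j=\pm1$ such that $\sigma_j\psi_j^n\ge0$ and $R_n$ converges at all rational points. Put $R=\limsup R_n$. These functions are nondecreasing in each $\sigma_jz_j$. By inserting a rational point we get, whenever $z^n\to z$ and $\delta>0$,

$$R(z-\delta\sigma)\le\liminf R_n(z^n)\le\limsup R_n(z^n)\le R(z+\delta\sigma). \tag{13}$$

A function that is monotone in each coordinate is Fréchet differentiable almost everywhere [5]. So (13) proves the convergence statement. It also shows that, at a point $z$ of differentiability and for fixed $w$, both the lower and the upper limit of $R_n(z+hw)$ equal

$$R(z)+h\,\nabla R(z)\cdot w+o(h). \tag{14}$$

The largest jump of $H_n$ tends to $0$, so $R(Z)$ is uniform.

*Step 2. Transport.* We may assume that $I:=I(R(Z);Z_1,\dots,Z_d)$ is finite. Then, given $Z_1,\dots,Z_d$, the variable $R(Z)$ has a density $p$. Its conditional distribution function, evaluated at $R(Z)$, equals $\Phi(Z_0)$. Differentiating gives $p(R)\,\partial_0R=\Phi'(Z_0)$ a.s. Hence $\partial_0R>0$ a.e., and

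$$I=\mathbb E\log\{\Phi'(Z_0)/\partial_0R(Z)\},$$

with an integrable logarithm.

Put $v=\psi/\|\psi\|$, $S=v\cdot Z$ and $\omega_j=|\partial_jR|/\partial_0R$. Along each line parallel to $v$, the function $R$ is nondecreasing with values in $[0,1]$. Therefore $\mathbb E[\partial_vR/\Phi'(S)]\le1$. We have $\partial_vR=\partial_0R\sum_j|v_j|\omega_j$, and $S$ has the law of $Z_0$. Jensen's inequality gives

$$I\ge\mathbb E\log\sum_j|v_j|\,\omega_j(Z). \tag{15}$$

The sum is at least $v_0>0$. So $\log^+\omega_j(Z)$ is integrable whenever $\psi_j\ne0$.

*Step 3. Exchanging two coordinates.* Fix $j\ge1$ with $\psi_j\ne0$. Let $\tilde z$ be $z$ with coordinates $0$ and $j$ exchanged. We claim that

$$\omega_j(z)\,\omega_j(\tilde z)\ge\psi_j^2\qquad\text{a.e.} \tag{16}$$

Assume that $R$ is differentiable, with $\partial_0R>0$, at both points. Take rationals $\omega>\omega_j(z)$ and $\tilde\omega>\omega_j(\tilde z)$. Write $T_n[\mathsf I]$ for the increment of $T_n$ over a compact interval $\mathsf I$.

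Let $|\mathsf I|=\omega|\mathsf J|>0$. Move coordinate $0$ upwards across $z_0+h\mathsf I$. At the same time move coordinate $j$ across $z_j+h\mathsf J$, in the direction that decreases $R$. By (14), for small $h>0$ and then large $n$, the net change of $R_n$ is positive. So is the change of the linear form inside $H_n$, which means that

$$T_n[z_0+h\mathsf I]>|\psi^n_j|\,T_n[z_j+h\mathsf J].$$

The same argument at $\tilde z$ gives

$$T_n[z_j+h\mathsf J]>|\psi_j^n|\,T_n[z_0+h\mathsf I']\qquad\text{when }|\mathsf J|=\tilde\omega|\mathsf I'|.$$

Write $\omega\tilde\omega=k/l$ with positive integers $k,l$, and take $\mathsf J=[0,\tilde\omega]$. Split $[0,k]$ into $l$ intervals $\mathsf I$ of length $k/l$, and also into $k$ intervals $\mathsf I'$ of length $1$. Averaging the two inequalities over these intervals gives

$$\frac{T_n[z_0+h[0,k]]}{l}>(\psi_j^n)^2\,\frac{T_n[z_0+h[0,k]]}{k}.$$

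Hence $\omega\tilde\omega>(\psi_j^n)^2$ for large $n$, which proves (16).

The vectors $Z$ and $\tilde Z$ have the same law. By (16), $\log(\omega_j(Z)/|\psi_j|)$ is therefore integrable with nonnegative mean. For $j=0$ it vanishes. Concavity of the logarithm in (15) gives

$$I\ge\log\|\psi\|+\sum_{\psi_j\ne0}v_j^2\,\mathbb E\log\frac{\omega_j(Z)}{|\psi_j|}\ge\log\|\psi\|.\qquad∎$$

## B Proof of Theorem 8

**Part (i).** We use Stein's change of measure, with some care for the initial state. Fix $(a,G)$ as in the definition of $E(\theta,F)$, with $J=J(a,G)<\infty$. Write $\mathbb P=\mathbb P_{\theta,F}$, $\mathbb Q=\mathbb P_{a,G}$ and $\varepsilon_t=\phi_\theta(L)X_t$. Then $f(\varepsilon_t)>0$ and $\varepsilon_t\in\operatorname{supp}F$, $\mathbb Q$-a.s.

The state $Y_t=(X_t,\dots,X_{t-m+1})$ satisfies $Y_t=\Gamma Y_{t-1}+\varepsilon_t\mathbf e_1$, where $\Gamma$ is the companion matrix of $\theta$. Let $\pi$ and $\mu$ be its laws under $\mathbb P$ and $\mathbb Q$. We first show that $\mu\ll\pi$.

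The support of $\pi$ is invariant under $y\mapsto\Gamma y+x\mathbf e_1$ for $x\in\operatorname{supp}F$. Start this recursion at time $-k$ from a fixed point of the support. Since $\Gamma^k\to0$, we find that $Y_0\in\operatorname{supp}\pi$, $\mathbb Q$-a.s.

Let $\pi(N)=0$. The function $y\mapsto\mathbb P(Y_m\in N\mid Y_0=y)$ is continuous, because $Y_m-\Gamma^my$ has a fixed density. Its $\pi$-integral is zero, so it vanishes on $\operatorname{supp}\pi$. For $\mu$-almost every $y$, the $m$-step kernel of $\mathbb Q$ is absolutely continuous with respect to that of $\mathbb P$. Hence $\mu(N)=0$.

The likelihood ratio of the sample is thus

$$\Lambda_n=\frac{d\mu}{d\pi}(Y_0)\prod_{t=1}^n\frac{g(\phi_a(L)X_t)}{f(\varepsilon_t)}.$$

By the ergodic theorem, $n^{-1}\log\Lambda_n\to J$, $\mathbb Q$-a.s. The true model under $\mathbb Q$ does not contain $P_0$, so consistency gives $\mathbb Q(\widehat P_n\not\supseteq P_0)\to1$. For every $\delta>0$,

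$$\mathbb P(M_n^-)\ge e^{-n(J+\delta)}\,\mathbb Q\big(\widehat P_n\not\supseteq P_0,\ \Lambda_n\le e^{n(J+\delta)}\big)=e^{-n(J+\delta)}(1-o(1)).$$

This proves the bound. Applying it to our criterion and using Corollary 6, we get $E(\theta,F)\ge\Delta(\theta)$.

If $F$ is Gaussian, choose $G$ Gaussian so that $\varepsilon_0$ has law $F$ under $\mathbb Q$. Then $J(a,G)=\log\|\phi_\theta/\phi_a\|$. Thus $E(\theta,F)=\Delta(\theta)$, and Gaussian laws $G$ suffice in the infimum.

**Part (ii).** Put $\alpha=-\limsup n^{-1}\log\mathbb P(M_n^-)$. By Part (i) it is enough to prove $\alpha\ge E(\theta,F)$, and we may assume $\alpha<\infty$.

Apply Lemma 3 to the set of innovation vectors for which, with some initial values, a point of $\Theta^-$ is accepted. This set is semialgebraic, hence measurable. We obtain vectors $\varepsilon^n$ whose cyclic processes converge to a process $\varepsilon$ with $h(\varepsilon|F)\le\alpha$. We also obtain accepted points $a_n\to a\in\Theta^-$ with white residuals $\eta^n$. Let $G_n$ be the empirical law of $\eta^n$.

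*Step 1. Tightness.* By (M), the law of $k$ consecutive values of the cyclic process of $\eta^n$ differs from $G_n^{\otimes k}$ by $o(1)$, uniformly over monotone sets.

Let $Y_0,\dots,Y_m$ now denote i.i.d. variables with law $G_n$. Since $\phi_\theta(L)\eta^n=\phi_{a_n}(L)\varepsilon^n$, the laws of $Y_0-\sum_j\theta_jY_j$ are tight. Conditioning on $Y_1,\dots,Y_m$ shows that the laws $G_n$, centred at their medians, are tight. As $\phi_\theta(1)\ne0$, the medians are bounded.

Along a subsequence we thus get a stationary limit $(\varepsilon,\eta)$, with $\eta$ i.i.d. of some law $G$, and

$$\phi_a(L)\varepsilon_t=\phi_\theta(L)\eta_t. \tag{17}$$

The left side has a density, because $h(\varepsilon|F)<\infty$. So $G$ is nondegenerate.

*Step 2. The point $a$ lies in $\Theta^\circ$.* Suppose that $\phi_a(\zeta)=0$ with $|\zeta|=1$. Multiply (17) by $\zeta^t$ and sum over $1\le t\le N$. Only boundary terms remain on the left. Since $\phi_\theta(\zeta)\ne0$, the sums $\sum_{t=1}^N\operatorname{Re}(\zeta^t)\eta_t$ are tight.

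But $\operatorname{Re}(\zeta^t)\ge1/2$ infinitely often. By the Kolmogorov–Rogozin inequality [18], the concentration functions of these sums tend to zero. This is a contradiction.

*Step 3. Identification of the rate.* Put $\psi=\phi_\theta/\phi_a$ and iterate (17) as in (6). The coefficients of the remainder tend to $0$. So $\varepsilon_0=\sum_j\psi_j\eta_{-j}$ in probability, and hence a.s., the terms being independent.

By symmetry, $\eta_0$ is a function of $\varepsilon_{\le0}$. The two processes therefore have the same past. The conditional law of $\varepsilon_0$ given this past is a translate of $G$. It follows that $G$ has a density $g$ and that

$$h(\varepsilon|F)=\mathbb E\,\mathcal L\le\alpha,\qquad\mathcal L=\log\{g(\eta_0)/f(\varepsilon_0)\}, \tag{18}$$

where $\mathcal L$ is integrable. It remains to show that $\mathbb E\mathcal L\ge E(\theta,F)$.

Suppose first that $\psi$ is not a polynomial. Its coefficients eventually obey an invertible linear recursion. So $\max_{0\le i\le m}|\psi_{j+i}|\ge\delta^j$ for some $\delta>0$ and all large $j$. Since $\psi_j\eta_{-j}\to0$ a.s., the Borel–Cantelli lemma gives $G\in\mathcal F$. Then $\mathbb E\mathcal L=J(a,G)$.

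Suppose now that $\psi$ has degree $d$. Let $G_N$ be $G$ conditioned on $[-N,N]$, and let $g_N=G([-N,N])$. Then $G_N\in\mathcal F$ and

$$J(a,G_N)=g_N^{-d-1}\,\mathbb E\Big[\mathcal L;\ \max_{0\le j\le d}|\eta_{-j}|\le N\Big]-\log g_N\longrightarrow\mathbb E\mathcal L.$$

In both cases $E(\theta,F)\le\mathbb E\mathcal L\le\alpha$.

**Part (iii).** Only the equality case remains. Suppose that $E(\theta,F)=\Delta(\theta)$. Then $\alpha=\Delta(\theta)$, and (18) gives $\mathbb E\mathcal L\le\Delta(\theta)\le\log\|\psi\|$.

Write $\eta_{-j}=T(Z_j)$, where $T=G^{-1}\circ\Phi$ and the $Z_j$ are i.i.d. standard normal. As in Appendix A, $g(T)T'=\Phi'$ a.e. So the variables $\tau_j=T'(Z_j)$ are positive and i.i.d.

Put $v=\psi/\|\psi\|$, $S=\sum_jv_jZ_j$ and $Z^\perp=Z-Sv$. The sequence $Z^\perp$ is independent of $S$. For almost every value of $Z^\perp$, the series

$$w(s)=\sum_j\psi_jT(Z_j^\perp+sv_j)$$

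converges for almost every $s$, and hence for every $s$, since its terms are nondecreasing. We have $w(S)=\varepsilon_0$ and $w'(S)\ge\|\psi\|\sum_jv_j^2\tau_j$ a.s. Monotonicity also gives

$$\int_{-\infty}^sf(w)w'\le F(w(s)),\qquad\int_s^\infty f(w)w'\le1-F(w(s)). \tag{19}$$

Therefore the variable $\Lambda=f(\varepsilon_0)\|\psi\|\sum_jv_j^2\tau_j/\Phi'(S)$ has mean at most $1$. Moreover,

$$\log\Lambda=-\mathcal L+\log\|\psi\|+\log\sum_jv_j^2\frac{\tau_j}{\tau_0}+\log\frac{\Phi'(Z_0)}{\Phi'(S)}.$$

The third term on the right is bounded below, and this identity shows that it is integrable. Since $a\ne\theta$, we have $v_i\ne0$ for some $i\ge1$. Hence $\log^+(\tau_i/\tau_0)$ is integrable. By symmetry, every $\log(\tau_j/\tau_0)$ is integrable with mean zero.

Concavity now gives $\mathbb E\log\Lambda\ge\log\|\psi\|-\mathbb E\mathcal L\ge0$. As $\mathbb E\Lambda\le1$, we conclude that $\Lambda=1$ a.s. By (19), $F(\varepsilon_0)=\Phi(S)$ a.s. Thus $\varepsilon_0=u(S)$, with $u=F^{-1}\circ\Phi$.

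Freeze all coordinates except $Z_0$ and $Z_i$. For some constants $C,C'$ and almost every $(x,y)$,

$$T(x)+\psi_iT(y)+C=u(v_0x+v_iy+C').$$

Applying $\partial_x\partial_y$ in the sense of distributions gives $u''=0$. So $u$ is affine and $F$ is Gaussian. ∎
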